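# Streaming Sparse Principal Component Analysis without the Price of Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-pass estimation of the leading $k$-dimensional eigenspace of a $p$-dimensional covariance matrix when this eigenspace is supported on $s$ coordinates. Yang & Xu (2015) reach spectral error $\epsilon$ with $O(pk)$ memory, given a warm start, a gap $\lambda_k>(k+1)\lambda_{k+1}$, and blocks of order $k^2(\lambda_1/\lambda_k)^2s\log p/\epsilon^2$ samples. We give two algorithms that work for every positive gap and a general covariance. The first keeps $O(pk)$ memory and attains the minimax rate, which involves neither $k$ nor $\lambda_1$. At a fixed gap it needs $O(s\log(ep/s)/\epsilon^2)$ samples in total, and it runs in polynomial time when $k=O(\log p)$. The second runs in polynomial time for all $k$. At a fixed gap it needs $\tilde O(s\sqrt k/\epsilon^2)$ samples, and it lowers both the memory and the time per sample to $\tilde O(p+sk)$. The warm start can be replaced by a number of extra samples that is polylogarithmic in $p$.

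## 1. Introduction

Principal component analysis (PCA) summarizes data by the leading eigenvectors of their covariance matrix. When the dimension $p$ is comparable to the sample size $n$ or larger, the sample eigenvectors can be inconsistent (Johnstone & Lu, 2009). The usual remedy is to assume that the leading $k$ eigenvectors involve only $s\ll p$ coordinates.

With all samples in memory, this problem is well understood. Vu & Lei (2013) and Cai et al. (2013) found the minimax rates in Frobenius norm. Yuan & Zhang (2013) and Wang et al. (2014) analyzed truncated power iterations. Cai et al. (2015) showed that the minimax rate in spectral norm does not depend on $k$. Their estimator searches over all supports, and its analysis assumes a Gaussian spiked covariance with comparable spikes.

Less is known when memory is limited. Building on Mitliagkas et al. (2013), Yang & Xu (2015) analyzed a block power method that keeps the rows of largest norm. Their main theorem pays for the rank three times: a factor $k+1$ in the required eigenvalue ratio, a factor $k^2$ in the block size, and a factor $k$ in memory and time. Kumar & Sarkar (2024) obtained the minimax rate for $k=1$ from a random start in $O(p)$ memory. They need a lower bound on the nonzero entries, and $n$ must exceed the effective rank, which can be of order $p$. The online method of Qiu et al. (2023) uses $p^2$ memory. Kumar et al. (2026) find one vector of the leading eigenspace from $\tilde O(s^2)$ samples by running $p$ truncated power methods, with no memory constraint. They also exhibit an obstacle to recovering the whole subspace by deflation.

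This paper addresses each of the three costs of the rank.

1. One pass and $O(pk)$ memory suffice for the minimax squared spectral error $\frac{\lambda_k\lambda_{k+1}}{(\lambda_k-\lambda_{k+1})^2}\cdot\frac{s\log(ep/s)}{n}$, for every $k$ and every gap (Theorem 1).
2. Memory $pk$ is not needed. At a fixed gap, $\tilde O(p+sk)$ memory and time per sample give squared spectral error $\tilde O(s\sqrt k/n)$ and nearly minimax Frobenius error (Theorem 2). Up to logarithms, this is the space taken by one sample and the answer.

Both results start from a rough estimate, which Section 5 shows how to obtain from the stream.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $X_{(i)}$ for the $i$th row of $X$. The Schatten-4 norm is given by $\|X\|_4^4=\|X^\top X\|_F^2=\sum_{i,j}\langle X_{(i)},X_{(j)}\rangle^2$. The matrix $X_{\mathcal F}$ is $X$ with the rows outside $\mathcal F$ set to zero, and $\|X\|_{(r)}=\max_{|\mathcal F|\le r}\|X_{\mathcal F}\|$. The letters $C$ and $c$ denote sufficiently large and small constants that depend only on $\sigma_0$ below. The symbol $\tilde O$ hides powers of $\log(p/(g\epsilon\delta))$. Memory is counted in real numbers.

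## 2. Problem Setup

The samples are i.i.d. copies of a centered vector $x\in\mathbb R^p$ with covariance $\Sigma$, and each is seen once. We assume $\|w^\top x\|_{\psi_2}\le\sigma_0(w^\top\Sigma w)^{1/2}$ for all $w$. This covers every centered Gaussian law, including the spike model of Yang & Xu.

Let $U\in\mathbb R^{p\times k}$ hold the leading eigenvectors, so that $\Sigma U=U\Lambda$, and put $\Pi=UU^\top$ and $\Pi_\perp=I-\Pi$. The nonzero rows of $U$ form an unknown set $\mathcal S$ with $|\mathcal S|\le s$. The algorithms know $k$, $s$, and bounds separating $\lambda_k$ from $\lambda_{k+1}$. After rescaling, these bounds read
$$\lambda_k\ge1,\qquad \lambda_{k+1}\le\rho,\qquad g:=1-\rho\in(0,1).$$
When they are tight, $\rho/g^2=\lambda_k\lambda_{k+1}/(\lambda_k-\lambda_{k+1})^2$.

For a matrix $Y$ with at most $k$ linearly independent columns, define
$$\tan(Y)=\max_{0\ne y\in\operatorname{span}Y}\frac{\|\Pi_\perp y\|}{\|\Pi y\|},\qquad \cos(Y)=(1+\tan^2(Y))^{-1/2}.$$
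With exactly $k$ columns, $\tan(Y)=\|\Pi_\perp Y(U^\top Y)^{-1}\|$, and we set $\tan_4(Y)=\|\Pi_\perp Y(U^\top Y)^{-1}\|_4$. For orthonormal $Q$, the distance used by Yang & Xu satisfies $\|\Pi_\perp Q\|\le\tan(Q)\le\tan_4(Q)$.

Throughout, $\epsilon,\delta\in(0,1/2]$ and $D=s\log(ep/s)+\log(1/\delta)$.

## 3. Algorithm

A *block* is a run of fresh samples, and $\hat\Sigma$ is its empirical second-moment matrix. This matrix is never formed. We only accumulate its products with matrices chosen before the block.

Our first routine replaces truncation by row norms with a spectral rule. It adapts the filter of robust statistics (see Diakonikolas & Kane, 2023), with the rows in $\mathcal S$ playing the part of outliers.

**Algorithm 1** Prune$(Y,b)$

1. Set $w_i=1$ for all rows $i$.
2. While $\|Y^\top\operatorname{diag}(w)Y\|>2b^2$, let $v$ be a top unit eigenvector of this matrix, put $\pi_i=\langle Y_{(i)},v\rangle^2$, and multiply each $w_i$ by $1-\pi_i/\max_{j:w_j>0}\pi_j$.
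3. Return an orthonormal basis of the span of $Y_{\mathcal F}$, where $\mathcal F=\{i:w_i<1/2\}$.

Algorithm 2 keeps a sparse orthonormal estimate $P$ and halves its error in each epoch by solving a linear equation for a correction $E$. From a block it uses
$$\hat\Gamma=P^\top\hat\Sigma P,\qquad \hat R=\hat\Sigma P\hat\Gamma^{-1}-P,\qquad \hat A=\hat\Sigma-\hat\Sigma P\hat\Gamma^{-1}P^\top\hat\Sigma .$$
The product $\hat AE$ is computed from $\hat\Sigma P$ and $\hat\Sigma E$ in $O(pk)$ memory.

Let $r=\min\{5s,p\}$, and let $\mathrm{Clip}_t$ cap the singular values of a matrix at $t$. Let $\mathcal V$ consist of the normalized nonzero points of $\mathbb Z^k$ of norm at most $2.5\sqrt k$. It has $e^{O(k)}$ elements and can be enumerated in $O(k)$ memory. Rounding $2\sqrt k\,v$ shows that it is a $1/2$-net of the sphere, so every unit vector lies in $2\operatorname{conv}\mathcal V$.

**Algorithm 2** Minimax Streaming SPCA

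*Input:* an orthonormal $Q_0\in\mathbb R^{p\times k}$.

1. Set $\eta=10^{-5}g$, $t=\sqrt\eta/2$ and $P=\mathrm{Prune}(Q_0,t/4)$.
2. While $t>\epsilon$: set $\xi=\eta t$ and $E=0$, run Loop A or Loop B, set $P\leftarrow\mathrm{Prune}(P+E,t/8)$, and halve $t$.
3. Return $P$.

*Loop A.* Read a long block and keep its $\hat R$. Then repeat the following steps.

- (A1) If some $v\in\mathcal V$ has $Ev$ at Euclidean distance more than $\xi$ from the $\ell_1$-ball of radius $\sqrt r\,t$, let $u$ be the unit vector pointing from the nearest point of the ball to $Ev$. Set $Z=uv^\top$ and go to (A3).
- (A2) Read a short block and form $G=E-\hat AE\hat\Gamma^{-1}-\hat R$ with the stored $\hat R$. Look for $v\in\mathcal V$ and an $r$-sparse unit vector $u$ with $u^\top Gv>42\xi$. If there are none, leave the loop. Otherwise read another short block, let $y$ be $\hat Au$ soft-thresholded at level $\eta/\sqrt r$, and set $Z=uv^\top-yv^\top\hat\Gamma^{-1}$.
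- (A3) Set $E\leftarrow\mathrm{Clip}_t(E-\xi Z/25)$.

*Loop B.* Repeat the following steps $\lceil10/(\eta g)\rceil$ times.

- (B1) Form $G=E-\hat AE\hat\Gamma^{-1}-\hat R$ entirely from one new block, and set $G'=0$.
- (B2) While $u^\top(G'-G)v>4\xi$ for some $v\in\mathcal V$ and some unit $u$ that is $r$-sparse or lies in $\operatorname{span}E$, set $G'\leftarrow\mathrm{Clip}_{2t}(G'-\xi uv^\top/25)$.
- (B3) Set $E\leftarrow E-\eta G'$.

A long block has $C(D+\log(4t/\epsilon))(1+\rho/\xi^2)$ samples. With $\ell=D+\log(Ckt/(g^2\epsilon))$, a short block has $C\ell/\eta^2$ samples, and a block of Loop B has $C\ell(\eta^{-2}+\rho/\xi^2)$.

Several ingredients are borrowed. Cai et al. (2013) reduce sparse PCA to regression on a pilot estimate. Reusing one long block follows Frostig et al. (2015). The stopping rule resembles the Dantzig selector (Candès & Tao, 2007), and the updates are the relaxation method of Motzkin & Schoenberg (1954).

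Our second method never stores a dense $p\times k$ matrix. It rests on the observation that rows of small norm can have a large spectral norm together only if they are correlated. It therefore finds a few such rows in a subsample and uses them to probe for the others. The subsampling by levels follows Indyk & Woodruff (2005), and the thresholding of inner products follows Bickel & Levina (2008).

Put $L=C\log(p/(g\epsilon\delta))$. A *sketch with $d$ rows* is a fresh matrix with i.i.d. $N(0,1/d)$ entries. Given $W\in\mathbb R^{p\times k}$, let $\hat\theta_i$ be the $i$th row of $\hat\Sigma W$, with primes marking different blocks. A product $\Phi\hat\theta_i$ is accumulated as the block average of $x_i\,\Phi W^\top x$, where $x_i$ is the $i$th coordinate of the sample.

**Algorithm 3** Select$(W,\mathcal I,a,\gamma)$

Set $\omega=CL^2/\gamma^2$, $\tau^2=a^2/(\omega s\sqrt k)$, $\psi=Lsk\tau^4$, $\nu=c\tau/\omega$ and $\mathcal F=\emptyset$. Blocks have $C(\rho L/\nu^2+\omega^2s)$ samples. For $m=1,4,16,\dots$ up to $k$, put $h=k\tau^2/\sqrt m$ and do the following.

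1. Form $\mathcal R$ by keeping each $i\in\mathcal I$ independently with probability $1/m$. Draw a sketch $\Phi$ with $\lceil CmL\rceil$ rows. From two blocks compute $q_i=\langle\Phi\hat\theta_i,\Phi\hat\theta_i'\rangle$ for $i\in\mathcal R$. If $m=1$, move every $i$ with $q_i\ge h/4$ from $\mathcal I$ to $\mathcal F$ and pass to the next $m$. Otherwise let $\mathcal J=\{i\in\mathcal R:h/4\le q_i\le2h\}$.
2. From two new blocks store $\hat\theta_j$ and $\hat\theta_j'$ for $j\in\mathcal J$. Let $\mathcal P$ be the set of $i\in\mathcal J$ whose *score* $m\sum_{j\in\mathcal J}(|\langle\hat\theta_i,\hat\theta_j'\rangle|-\sqrt k\tau^2)_+^2$ is at least $C_1\psi$, for a large constant $C_1$.
3. Let $V$ have rows $\sqrt m\,\hat\theta_j$ for $j\in\mathcal P$, and draw a sketch $\Psi$ with $\lceil CL\rceil$ rows. Using a new block, add to $\mathcal F$ every $i\in\mathcal I$ with $\|\Psi V\hat\theta_i''\|\ge3\sqrt\psi$.

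After the last level, return $\mathcal F$.

**Algorithm 4** Low-Memory Streaming SPCA

*Input:* an orthonormal $Q\in\mathbb R^{p\times k}$, stored by its nonzero rows.

Let $\mathcal F_0$ index the $s$ largest diagonal entries of $\hat\Sigma$ in a block of $CL$ samples. Set $t=1$. While $t>\epsilon$, do the following.

1. From a block of $C(k+L)$ samples, set $W=Q(Q^\top\hat\Sigma Q)^{-1/2}$.
2. Set $\mathcal F=\mathcal F_0$. For $j=\lceil\log_2(5\sqrt s/t)\rceil,\dots,1$, add $\mathrm{Select}(W,\mathcal F^c,2^jt,g/64)$ to $\mathcal F$.
3. From a block of $C(|\mathcal F|+L)(1+\rho\sqrt k/(gt)^2)$ samples, let $Q$ be an orthonormal basis of the span of $(\hat\Sigma W)_{\mathcal F}$. Set $t\leftarrow(1-g/2)t$.

Return the final $Q$.

## 4. Performance Guarantees

### 4.1. The minimax rate in $O(pk)$ memory

**Theorem 1.** *Suppose $\tan(Q_0)\le10^{-4}\sqrt g$. With probability at least $1-\delta$, Algorithm 2 returns $P$ with at most $4s$ nonzero rows and $\tan(P)\le\epsilon$. The total number of samples satisfies*
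$$n\le CD\Big(\frac{\rho}{g^2\epsilon^2}+\frac{k\log^2(1/\epsilon)}{g^4}\Big)\quad\text{with Loop A},$$
$$n\le CD\,\frac{\log(e/g)}{g^4}\Big(\frac{\rho}{\epsilon^2}+\log^2(1/\epsilon)\Big)\quad\text{with Loop B}.$$
*The memory is $O(pk)$, and the running time is $O(npk)+e^{O(k)}p(s+\log p)g^{-4}\log(1/\epsilon)$.*

**Remark 1.** Cai et al. (2015, Theorem 4) prove that for Gaussian data with $\Sigma=\rho I+gUU^\top$, every estimator has worst-case expected squared distance at least a constant times
$$\min\Big\{1,\ \frac{\rho}{g^2}\cdot\frac{s-k}{n}\log\frac{e(p-k)}{s-k}\Big\}.$$
For $s\ge2k$ and $\log(1/\delta)=O(s\log(ep/s))$, the leading term of Loop A matches this rate in every parameter. At a fixed gap, Loop B needs $O(D/\epsilon^2)$ samples for every $\epsilon$, with no dependence on $k$ or $\lambda_1$.

### 4.2. Memory and time $\tilde O(p+sk)$

**Theorem 2.** *Suppose the input $Q$ has at most $4s$ nonzero rows and $\tan_4(Q)\le1$. With probability at least $1-\delta$, Algorithm 4 returns $Q$ with $\tan(Q)\le\tan_4(Q)\le\epsilon$ after*
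$$n=\tilde O\Big(\frac{\rho\,s\sqrt k}{g^7\epsilon^2}+\frac{s}{g^5}\Big)$$
*samples. Its memory and its amortized time per sample are $\tilde O(p+sk/g^4)$.*

**Remark 2.** Fix $\rho$. Since $\|\Pi_\perp Q\|_F^2\le\sqrt k\tan_4^2(Q)$, the squared Frobenius error is $\tilde O(sk/n)$. For $s\ge2k$ this is the minimax rate up to logarithms (Cai et al., 2013; Vu & Lei, 2013). The factor $\sqrt k$ is therefore necessary for the Schatten-4 error. For the spectral error it replaces the factor $k^2(\lambda_1/\lambda_k)^2$ of Yang & Xu.

## 5. Initialization

In this section the algorithm also knows a bound $\kappa\ge\lambda_1$.

**Algorithm 5** Thresholded Iteration$(Q,\alpha,\beta)$

Set $\zeta=g\alpha\beta/4$, $\tau=\zeta/(6\sqrt s)$ and $T=\lceil2\log(2/(\alpha\beta))/\log(1/\rho)\rceil$. Repeat $T$ times: estimate $\Sigma Q$ from fresh samples, set the rows of norm at most $2\tau$ to zero, and orthonormalize to obtain the new $Q$.

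**Theorem 3.** *Let $0<\beta\le1$. Each of the following holds with probability at least $1-\delta$.*

*(a) If $\cos(Q)\ge\alpha$ for some $0<\alpha\le1/2$, then Algorithm 5 reaches $\tan(Q)\le\beta$ in $O(pk)$ memory, using $T$ blocks of $C\kappa^2sk\,\zeta^{-2}(1+\rho^2/\zeta^2)\log(pT/\delta)$ samples.*

*(b) With no initial estimate, a polynomial-time one-pass algorithm finds $Q\in\mathbb R^{p\times k}$ with $\tan(Q)\le\beta$. It uses at most $n_0=\mathrm{poly}(s,\kappa,1/g,1/\beta,\log(p/\delta))$ samples and $O(\min\{pk,\,p+n_0\})$ memory.*

**Remark 3.** Assume the hypotheses of Theorem 1 of Yang & Xu, with tight eigenvalue bounds, and write $\eta_0$ for their parameter $\eta$. Then $\mu=(k+1)\rho+2\eta_0<1$ and $\cos(Q_0)>\mu$. Hence $g\ge1/2$, and $\alpha=\mu/2\ge\max\{\rho,\eta_0\}$ gives $T=O(1)$ for constant $\beta$. Part (a) followed by Loop B reaches their conclusion with
$$O\big(s\log(ep/s)/\epsilon^2+\kappa^2ks\log p/\eta_0^2\big)$$
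samples in total. Their theorem asks for order $\kappa^2k^2s\log p/(\eta_0^2\epsilon^2)$ samples in every block.

**Remark 4.** Part (b) followed by Loop A needs no warm start, uses $O(pk)$ memory, and takes
$$n\le C\frac{\rho D}{g^2\epsilon^2}+\mathrm{poly}(s,\kappa,1/g,\log(p/\delta))\log^2(1/\epsilon)$$
samples. There is no condition on the effective rank or on the size of the nonzero entries. Similarly, part (b) with $\beta=k^{-1/4}/16$, followed by Prune$(Q,\beta)$, supplies the input of Theorem 2.

## 6. Proofs

All probability bounds for a block are applied conditionally on the past. We use the following standard consequence of Bernstein's inequality and a net argument (Vershynin, 2018, Lemma 2.7.7, Corollary 2.8.3 and Section 4.4).

**Lemma 1.** *Let $A_1,A_2$ be fixed matrices with at most $d$ columns, let $u\ge1$, and let a block have $B\ge d+u$ samples. With probability at least $1-2e^{-u}$,*
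$$\|A_1^\top(\hat\Sigma-\Sigma)A_2\|\le C\|\Sigma^{1/2}A_1\|\,\|\Sigma^{1/2}A_2\|\sqrt{(d+u)/B}.$$

### 6.1. Proof of Theorem 1

**Lemma 2.** *Suppose $\|Y-Y^*\|\le b\le1/16$, where $\Pi Y^*=Y^*$ and $\sigma_{\min}(Y^*)\ge1-b$. Then Prune$(Y,b)$ ends within $2s$ rounds, $|\mathcal F|\le4s$, and $\tan(Y_{\mathcal F})\le4b$.*

*Proof.* Since $\|Y_{\mathcal S^c}\|\le b$, each round has $\sum_{i\notin\mathcal S}w_i\pi_i\le b^2<\frac12\sum_iw_i\pi_i$. So $\mathcal S$ loses more weight than $\mathcal S^c$, and the total loss is at most $2s$. This gives $|\mathcal F|\le4s$. It also bounds the number of rounds, because each round sends a new weight to zero. At the end $\|Y_{\mathcal F^c}\|^2\le4b^2$. Hence $\|Y_{\mathcal F}-Y^*\|\le3b$ and $\tan(Y_{\mathcal F})\le3b/(1-4b)\le4b$. ∎

Applying Lemma 2 with $Y^*=\Pi Q_0$ shows that the first epoch starts with $\tan(P)\le t$ and at most $4s$ nonzero rows. Fix any epoch that starts this way, and write
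$$Y^*=U(P^\top U)^{-1}=P+E^*.$$
Then $P^\top E^*=0$, $\|E^*\|\le t$, $\sigma_{\min}(Y^*)\ge1$, and $E^*$ has at most $r$ nonzero rows. Put $X=E-E^*$. By Lemma 2, it suffices to show that each loop ends with $\|X\|\le t/8$.

Let $\Gamma,R,A$ be the population versions of $\hat\Gamma,\hat R,\hat A$. Put $M=P+R$ and $\mathcal H(E)=E-AE\Gamma^{-1}$.

**Lemma 3.** *We have $\|\Gamma^{-1}\|\le1+t^2$ and $\|A\|\le\rho(1+t^2)$. These two bounds need only $\tan(P)\le t$. Moreover, $\|A\|\|\Gamma^{-1}\|\le1-g/2$ and $\|\mathcal H(E^*)-R\|\le\xi$.*

*Proof.* First, $\Gamma\succeq P^\top\Pi P\succeq I/(1+t^2)$. Next, $w^\top Aw=\min_z(w-Pz)^\top\Sigma(w-Pz)$. For $z=Y^{*\top}w$, the vector $w-Pz=(I-PP^\top)w-PE^{*\top}w$ is orthogonal to $U$ and has squared norm at most $(1+t^2)\|w\|^2$. This bounds $\|A\|$. The bound on the product follows from $t^2\le\eta/4$.

We have $\Sigma Y^*=Y^*\Lambda'$ with $\Lambda'=(P^\top U)\Lambda(P^\top U)^{-1}$, so $\|\Lambda'^{-1}\|\le\sqrt{1+t^2}$. Multiplying by $P^\top$ and using $P^\top R=0$ gives
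$$\Lambda'=\Gamma M^\top Y^*=\Gamma(I+R^\top E^*).$$
Since $\Sigma=M\Gamma M^\top+A$ and $AP=0$, we also have $\Sigma Y^*=M\Lambda'+AE^*$. Therefore $E^*-R=AE^*\Lambda'^{-1}$, and so $\|R\|\le2t$. Substituting $\Gamma^{-1}=(I+R^\top E^*)\Lambda'^{-1}$ yields
$$\mathcal H(E^*)-R=-AE^*R^\top E^*\Lambda'^{-1}.$$
Its norm is at most $2t^3\le\xi$. ∎

**Lemma 4.** *Let $O$ and $Z$ be fixed matrices with at most $k$ columns, with $O$ orthonormal. Put $\|Y\|_O=\max\{\|Y\|_{(r)},\|O^\top Y\|\}$. Let $\ell\ge s\log(ep/s)$, let a block have $B\ge C\ell$ samples, and put $\chi=C\sqrt{\ell/B}$. With probability at least $1-e^{-\ell}$,*
$$\|\hat\Gamma^{-1}-\Gamma^{-1}\|\le\chi,\qquad\|\hat R-R\|_O\le\chi\sqrt\rho,\qquad\|(\hat A-A)Z\|_O\le\chi\|Z\|.$$

*Proof.* Put $W=P\Gamma^{-1/2}$ and $J=I-MP^\top$. Then $W^\top\Sigma W=I$, $J\Sigma W=0$ and $J\Sigma J^\top=A$. Put $\hat\Omega=W^\top\hat\Sigma W$ and $\Delta=J(\hat\Sigma-\Sigma)W$. Using $P^\top\hat R=0$ and $\hat AP=0$, we obtain
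$$\hat\Gamma^{-1}=\Gamma^{-1/2}\hat\Omega^{-1}\Gamma^{-1/2},\qquad \hat R-R=\Delta\hat\Omega^{-1}\Gamma^{-1/2},$$
$$\hat A-A=J(\hat\Sigma-\Sigma)J^\top-\Delta\hat\Omega^{-1}\Delta^\top.$$
Apply Lemma 1 with $u=C\ell$. Take $A_2\in\{W,J^\top Z\}$, and let $A_1$ be $W$, $J^\top O$, or any $r$ columns of $J^\top$. Since $\|\Sigma^{1/2}J^\top\|^2\le2\rho$ and $\log\binom pr\le5\ell$, a union bound gives the claims. ∎

With our block sizes, Lemma 4 bounds the errors in $\hat R$ and in $\hat AE\hat\Gamma^{-1}$ by $\xi$ each, provided $\|E\|\le2t$. Together with Lemma 3 this gives
$$\|G-\mathcal H(X)\|_{(r)}\le3\xi.\tag{1}$$
In Loop B all estimates are fresh, so (1) also holds in the norm $\|\cdot\|_O$, where $O$ is a basis of $\operatorname{span}E$.

**Lemma 5.** *Let $E^*\in\mathbb R^{p\times k}$ satisfy $\|E^*\|\le t$. Starting from $E=0$, there can be at most $25kt^2/\xi^2$ consecutive updates $E\leftarrow\mathrm{Clip}_t(E-\xi Z/25)$ with $\|Z\|_F\le5$ and $\langle Z,E-E^*\rangle\ge\xi$.*

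*Proof.* Clipping is the Frobenius projection onto a convex set containing $E^*$. Each update therefore lowers $\|E-E^*\|_F^2$ by at least $\xi^2/25$. The initial value is at most $kt^2$. ∎

**Loop A.** Here $\|X\|\le2t$. We check that every update meets the conditions of Lemma 5. For (A1), this holds because $E^*v$ lies in the $\ell_1$-ball.

Suppose (A1) finds no $v$. Every unit vector $v$ lies in $2\operatorname{conv}\mathcal V$, so $Xv=z_1+z_2$ with $\|z_1\|_1\le3\sqrt r\,t$ and $\|z_2\|\le2\xi$. In particular $\|z_1\|\le3t$. Splitting any $y$ into its $r$ largest entries and the rest gives $|y^\top z_1|\le\|y\|_{(r)}(\|z_1\|+\|z_1\|_1/\sqrt r)$. Hence
$$\|X^\top y\|\le6t\|y\|_{(r)}+2\xi\|y\|\qquad\text{for all }y.\tag{2}$$

Now suppose (A2) finds $u$ and $v$. By (1), $u^\top\mathcal H(X)v\ge39\xi$. By Lemma 4, $\|(\hat A-A)u\|_{(r)}\le\eta$ and $\|\hat\Gamma^{-1}-\Gamma^{-1}\|\le\eta$, so $\|\hat\Gamma^{-1}\|\le2$. The vector $(\hat A-A)u$ is the sum of a vector of norm at most $\eta$ and a vector with entries bounded by $\eta/\sqrt r$. Soft-thresholding therefore gives $\|y\|\le\|Au\|+\eta\le2$ and $\|y-Au\|_{(r)}\le2\eta$. Thus $\|Z\|_F\le5$. Also,
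$$\langle Z,X\rangle=u^\top\mathcal H(X)v+(Au-y)^\top X\hat\Gamma^{-1}v+(Au)^\top X(\Gamma^{-1}-\hat\Gamma^{-1})v.$$
By (2), the second term is at most $2(12\xi+6\xi)=36\xi$ in absolute value. The third is at most $2\xi$. So $\langle Z,X\rangle\ge\xi$, and the loop ends within $25k/\eta^2$ updates.

At the end, (2) holds and $\|G\|_{(r)}\le84\xi$, so $\|\mathcal H(X)\|_{(r)}\le87\xi$. Let $v$ be a top right singular vector of $X$, and put $y=\mathcal H(X)v$. Then $\|y\|\le4t$. Lemma 3 and (2) give
$$\tfrac g2\|X\|^2\le y^\top Xv\le530\,t\xi.$$
Since $\xi=10^{-5}gt$, we conclude that $\|X\|\le t/8$.

**Loop B.** Assume $\|X\|\le t$, as holds initially. Then $\|E\|\le2t$ and $\|\mathcal H(X)\|\le2t$. By (1) in the norm $\|\cdot\|_O$, Lemma 5 applies to (B2) with target $\mathcal H(X)$ and radius $2t$. So (B2) ends within $100k/\eta^2$ updates, with $\|G'-G\|_O\le8\xi$.

Put $\Xi=G'-\mathcal H(X)$. Then $\|\Xi\|\le4t$ and $\|\Xi\|_O\le11\xi$, so
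$$\|X^\top\Xi\|\le\|E^\top\Xi\|+\|E^{*\top}\Xi\|\le33t\xi.$$
By Lemma 3, $\|X-\eta\mathcal H(X)\|\le(1-\eta g/2)\|X\|$. Expanding the Gram matrix of the new error $X'=X-\eta\mathcal H(X)-\eta\Xi$ gives
$$\|X'\|^2\le(1-\tfrac{\eta g}2)\|X\|^2+2\eta(33t\xi+8\eta t^2)+16\eta^2t^2=(1-\tfrac{\eta g}2)\|X\|^2+98\eta^2t^2.$$
This preserves $\|X\|\le t$. At the end of the loop, $\|X\|^2\le(e^{-5}+196\cdot10^{-5})t^2\le t^2/64$.

**Resources.** An epoch reads at most one long block and $O(k/g^2)$ others. It fails with probability at most $\delta\epsilon/(2t)$, and these probabilities sum to at most $\delta$. The sample bounds follow by summing the block sizes over the at most $\log_2(1/\epsilon)$ epochs. For this we use $\log k\le D$, $\sum_tt^{-2}\log(4t/\epsilon)\le C\epsilon^{-2}$, and the fact that $\epsilon<\sqrt g$ if any epoch is run. Only a constant number of $p\times k$ matrices are stored. Each search over $\mathcal V$ costs $e^{O(k)}p\log p$ by sorting, and pruning costs $O(spk^2)$. ∎

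### 6.2. Proof of Theorem 2

Each probabilistic estimate in this subsection fails with probability $O(e^{-L})$. Polynomially many in $p,1/g,1/\epsilon,L$ are used, so all of them hold with probability at least $1-\delta$. We work on this event.

**Lemma 6.** *Let $W^\top\Sigma W\preceq2I$, $\Theta=\Sigma W$ and $0<\gamma<1$. Suppose $\|\Theta_{\mathcal I}\|_4\le a$ and $\Sigma_{ii}\le4\rho$ for all $i\in\mathcal I$. Then Select returns $\mathcal F$ with*
$$|\mathcal F|=\tilde O(s/\gamma^4),\qquad\|\Theta_{(\mathcal S\cap\mathcal I)\setminus\mathcal F}\|_4\le\gamma a.$$
*It reads $\tilde O(\rho s\sqrt k/(\gamma^6a^2)+s/\gamma^4)$ samples. Apart from storing and applying $W$, its memory and amortized time per sample are $\tilde O(p+sk/\gamma^4)$.*

*Proof.* All indices range over $\mathcal I$. Let $\theta_i$ be the rows of $\Theta$, and put $b_{ij}=\langle\theta_i,\theta_j\rangle$. Then
$$\sum_{i,j}b_{ij}^2\le a^4\le\omega^2s\psi,\qquad\sum_i\|\theta_i\|^2\le\sqrt k\,a^2=\omega sk\tau^2.$$
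We use three facts.

- (i) By Lemma 1, $|\langle\hat\theta_i-\theta_i,w\rangle|\le\nu\|w\|$ for $w$ fixed before the block. Hence $\|Z(\hat\theta_i-\theta_i)\|\le\nu\|Z\|_F$ for a fixed matrix $Z$.
- (ii) A sketch with at least $CL$ rows preserves the squared norm of a fixed vector up to a factor $1\pm0.1$. Also $\|\Phi\|^2\le Ck/m$. Both are standard Gaussian bounds.
- (iii) For numbers $0\le z_j\le z$ fixed before $\mathcal R$ is drawn, Chernoff's bound gives
$$\tfrac12\sum_jz_j-CLmz\le m\sum_{j\in\mathcal R}z_j\le2\sum_jz_j+CLmz.$$

*Step 1.* Applying (i) to the two blocks in turn gives
$$\big|q_i-\|\Phi\theta_i\|^2\big|\le2\nu\|\Phi\|\|\Phi\theta_i\|+\nu^2\|\Phi\|\|\Phi\|_F\le0.1\|\Phi\theta_i\|^2+C\nu^2k/\sqrt m.$$
So $|q_i-\|\theta_i\|^2|\le\|\theta_i\|^2/4+h/8$. At level $m=1$, at most $10\omega s$ rows are moved, and every remaining row has $\|\theta_i\|^2\le k\tau^2/2$.

Fix $m>1$, and define
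$$\mathcal C=\{i\in\mathcal S\cap\mathcal I:h/2<\|\theta_i\|^2\le h\},\qquad\mathcal C^+=\{i\in\mathcal I:h/10\le\|\theta_i\|^2\le3h\}.$$
Then $\mathcal R\cap\mathcal C\subseteq\mathcal J\subseteq\mathcal R\cap\mathcal C^+$. Since $|\mathcal C^+|\le10\omega s\sqrt m$, fact (iii) gives $|\mathcal J|\le C\omega s$.

*Step 2.* By (i), $\|\hat\theta_i\|\le2\sqrt k\tau$ and $|\langle\hat\theta_i,\hat\theta_j'\rangle-b_{ij}|\le\sqrt k\tau^2$. Each summand of the score thus lies between $(|b_{ij}|-2\sqrt k\tau^2)_+^2$ and $b_{ij}^2$. The former is at least $b_{ij}^2/2-4k\tau^4$. For $i,j\in\mathcal C^+$ we have $Lm\,b_{ij}^2\le9Lk^2\tau^4\le9\psi$, because $k\le s$. Applying (iii) to the two deterministic bounds, every $i\in\mathcal J$ satisfies
$$\tfrac14\sum_{j\in\mathcal C}b_{ij}^2-C\psi\le\mathrm{score}_i\le2\sum_jb_{ij}^2+C\psi.$$
For large $C_1$, the set $\mathcal P\subseteq\mathcal R$ lies in the fixed set $\{i:\sum_jb_{ij}^2\ge\psi\}$, which has at most $\omega^2s$ elements. By (iii), $m|\mathcal P|\le C\omega^2s$. In the other direction, for a large constant $C_2$,
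$$\mathcal P\supseteq\mathcal R\cap\mathcal G,\qquad\text{where }\ \mathcal G=\Big\{i\in\mathcal C:\sum_{j\in\mathcal C}b_{ij}^2\ge C_2\psi\Big\}.$$

*Step 3.* Put $\phi_i^2=m\sum_{j\in\mathcal P}b_{ij}^2$. Fact (i) holds for all pairs of indices at once, so it applies although $\mathcal P$ depends on the blocks of Step 2. It gives $|\|V\theta_i\|-\phi_i|\le\nu\|\theta_i\|\sqrt{m|\mathcal P|}$. Also $\|\Psi V(\hat\theta_i''-\theta_i)\|\le\nu\|\Psi V\|_F$. Both bounds are at most $C\nu\tau\omega\sqrt{sk}\le\sqrt\psi/3$. With (ii), this yields
$$\phi_i/2-\sqrt\psi\le\|\Psi V\hat\theta_i''\|\le2\phi_i+\sqrt\psi.$$
So rows that pass the test have $\phi_i^2\ge\psi$, and the others have $\phi_i^2\le64\psi$.

For $j\in\mathcal C^+$ we have $\sum_ib_{ij}^2\le3ha^2$. Moreover $Lmh\le Ls\sqrt k\tau^2\le a^2$. Fact (iii) then gives $\sum_i\phi_i^2\le Ca^4$. Hence at most $C\omega^2s$ rows are added at this level.

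For $i\in\mathcal G\setminus\mathcal F$, fact (iii) gives $64\psi\ge\phi_i^2\ge\frac12\sum_{j\in\mathcal G}b_{ij}^2-C\psi$. Summing over $i$ yields $\|\Theta_{\mathcal G\setminus\mathcal F}\|_4^4\le Cs\psi$. By the definition of $\mathcal G$, also $\|\Theta_{\mathcal C\setminus\mathcal G}\|_4^4\le C_2s\psi$.

*Conclusion.* The remaining rows of $\mathcal S$ that lie in no class $\mathcal C$ have $\|\theta_i\|^2\le\sqrt k\tau^2$, since the last level has $m>k/4$. The function $\|\cdot\|_4^2$ is subadditive over disjoint sets of rows. There are at most $L$ levels, so
$$\|\Theta_{(\mathcal S\cap\mathcal I)\setminus\mathcal F}\|_4^2\le s\sqrt k\tau^2+CL\sqrt{s\psi}\le CL^{3/2}a^2/\omega\le\gamma^2a^2.$$

Step 1 stores $O(mL(|\mathcal R|+k))=\tilde O(p+k^2)$ numbers, Step 2 stores $O(|\mathcal J|k)$, and Step 3 stores a further $O(pL)$. The time per sample is of the same order. The $O(|\mathcal J|^2k)$ work for the scores is amortized over blocks of $\Omega(|\mathcal J|)$ samples. ∎

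We now prove Theorem 2. The first block estimates every variance within a factor 2, and $\Sigma_{jj}\le\rho$ for $j\notin\mathcal S$. For $i\notin\mathcal F_0$, the set $\mathcal F_0\cup\{i\}$ contains some $j\notin\mathcal S$. Hence $\Sigma_{ii}\le4\rho$.

Suppose an iteration starts with $\tan_4(Q)\le t\le1$. By Lemma 1, $\Omega=W^\top\Sigma W$ has its eigenvalues in $[1/2,2]$. Write $W=(U+E)U^\top W$, where $U^\top E=0$ and $\|E\|_4\le t$. Then
$$\Theta=(U+E')K,\qquad E'=\Sigma E\Lambda^{-1},\qquad K=\Lambda U^\top W,$$
with $U^\top E'=0$ and $\|E'\|_4\le\rho t$. We have $\Omega=W^\top U(\Lambda+E^\top\Sigma E)U^\top W$ and $E^\top\Sigma E\preceq\Lambda$. It follows that $\|U^\top W\|\le\sqrt2$ and $\|K^{-1}\|\le2$. In particular,
$$\|\Theta_{\mathcal S^c}\|_4\le\|\Sigma EU^\top W\|_4\le\sqrt2\,t.$$

Outside $\mathcal F_0$ we have $\|\theta_i\|^2\le2\Sigma_{ii}\le8$. So $\|\Theta_{\mathcal F_0^c}\|_4\le5\sqrt s$, and the first call of Select meets the hypotheses of Lemma 6. A call with $a\ge4t$ leaves $\|\Theta_{\mathcal F^c}\|_4\le a/64+\sqrt2t\le a/2$, so the next call meets them too. The last call has $a=2t$ and leaves $\|\Theta_{\mathcal S\setminus\mathcal F}\|_4\le gt/32$.

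For the final block, put $\hat\Omega=W^\top\hat\Sigma W$ and $J=I-\Theta\Omega^{-1}W^\top$. Then
$$\hat\Sigma W\hat\Omega^{-1}\Omega=\Theta+N,\qquad N=J(\hat\Sigma-\Sigma)W\hat\Omega^{-1}\Omega.$$
The matrix $J\Sigma J^\top$ is the matrix $A$ of Lemma 3 for $P=Q$, so its norm is at most $2\rho$. Lemma 1 gives $\|N_{\mathcal F}\|_4\le k^{1/4}\|N_{\mathcal F}\|\le gt/32$. The new $Q$ has the same span as
$$(\Theta+N)_{\mathcal F}K^{-1}=U+E'_{\mathcal F\cup\mathcal S}+Z,\qquad Z=(N_{\mathcal F}-\Theta_{\mathcal S\setminus\mathcal F})K^{-1}.$$
Here $\|Z\|_4\le gt/8$ and $U^\top E'_{\mathcal F\cup\mathcal S}=U^\top E'=0$. Therefore the new $Q$ satisfies
$$\tan_4(Q)\le\frac{\rho t+gt/8}{1-g/8}\le(1-g/2)t.$$

An iteration reads $\tilde O(\rho s\sqrt k/(g^6t^2)+s/g^4)$ samples, and summing over $t$ gives the stated total. The matrices $Q$ and $W$ have $\tilde O(s/g^4)$ nonzero rows, and the $O(|\mathcal F|k^2)$ work of normalizing them is amortized over at least $k$ samples. This gives the bounds on memory and time. ∎

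### 6.3. Proof of Theorem 3

**(a)** We follow the tangent argument of Hardt & Price (2014), and we allow $Q$ to have any number of columns up to $k$. By Lemma 1, every row of $\Sigma Q$ is estimated within $\tau$. Since $\|(\Sigma Q)_{\mathcal S^c}\|_F^2\le k\rho^2$, the set $\mathcal F$ of kept rows has size at most $f=s+k\rho^2/\tau^2$. The dropped rows satisfy $\|(\Sigma Q)_{\mathcal S\setminus\mathcal F}\|\le3\tau\sqrt s=\zeta/2$. By Lemma 1 and a union bound over sets of at most $f$ rows, the estimation error on $\mathcal F$ has norm at most $\zeta/2$.

The new iterate thus spans $(\Sigma Q)_{\mathcal F\cup\mathcal S}+Z$ with $\|Z\|\le\zeta$. Restriction to $\mathcal F\cup\mathcal S$ commutes with $\Pi$. So whenever $\cos(Q)\ge\alpha$,
$$\tan(Q_{\rm new})\le\frac{\rho\tan(Q)+g\beta/4}{1-g\beta/4}.$$
This affine map has slope at most $\sqrt\rho$ and fixed point at most $\beta/3$. It therefore preserves $\cos(Q)\ge\alpha$. After $T$ steps, $\tan(Q)\le\rho^{T/2}/\alpha+\beta/3\le\beta$.

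**(b)** We add one dimension at a time, restarting from all coordinate vectors as Kumar et al. (2026) do for a single vector. Put $\alpha_1=\sqrt{g/(2\kappa)}$ and $\alpha=\alpha_1/(3\sqrt s)$. Suppose $V$ is orthonormal, has fewer than $k$ columns, and is either empty or satisfies $\cos(V)\ge\alpha_1$.

For each $i\le p$, run Algorithm 5 from an orthonormal basis of $[V,e_i]$, with parameters $\alpha$ and $\sqrt g/2$. Discard runs that lose rank. Estimate $\lambda_{\min}(Q^\top\Sigma Q)$ within $g/8$ for each output $Q$, and let the best output be the new $V$.

Some start is good. Let $\Pi'$ project onto the orthogonal complement of $\operatorname{span}(\Pi V)$ in $\operatorname{span}U$. It has trace at least 1 and is supported on $\mathcal S$, so $\|\Pi'e_i\|\ge s^{-1/2}$ for some $i$. For $y=Vz+be_i$ we then have $\|\Pi y\|\ge|b|/\sqrt s$ and $\|\Pi y\|\ge\alpha_1\|z\|-|b|$. These give $\|y\|\le\|z\|+|b|\le\|\Pi y\|/\alpha$. By (a), this run ends with $\lambda_{\min}(Q^\top\Sigma Q)\ge1-g/4$.

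The chosen output therefore has $\lambda_{\min}(Q^\top\Sigma Q)\ge\rho+g/2$. Every unit $y$ satisfies $y^\top\Sigma y\le\kappa\|\Pi y\|^2+\rho$, so the new $V$ has $\cos(V)\ge\alpha_1$. After $k$ stages, one more run of Algorithm 5 reaches $\tan(Q)\le\beta$.

It remains to fit the runs into memory. The proof of (a) remains valid if every row is estimated within $\min\{\tau,\zeta/(2\sqrt f)\}$, even when different rows use different blocks. A block size $B\ge f$ that is polynomial in the stated parameters achieves this for all runs, and also suffices for the eigenvalue estimates. Every run keeps at most $f+1$ nonzero rows.

If $B>p$, perform the runs one after another in $O(pk)$ memory, which is $O(kB)$. Otherwise put $q=\lceil p/(kB)\rceil$, and split both the runs and the coordinates into at most $kB$ groups of size at most $q$. Treat one group of runs at a time, and retain only the best output so far.

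For each iteration and each group of coordinates, read a block. Store only those $q$ coordinates and the projections $Q^\top x$ for the $q$ runs. From these, compute the row estimates one at a time and keep those above the threshold. The memory is $O(p+qkB)=O(p+kB)$, which is $O(pk)$. The $k$ stages use $O(k^3B^3T)$ samples in total. ∎

## 7. Conclusion

One pass and $O(pk)$ memory suffice to estimate a sparse principal subspace at the minimax spectral rate, for any gap and a general covariance. At a fixed gap, a factor $\tilde O(\sqrt k)$ more samples brings memory and time per sample down to $\tilde O(p+sk)$.

Three limitations remain. The work between blocks in Theorem 1 is exponential in $k$. The powers of $1/g$ in Theorem 2 are not optimized. The start from scratch takes time quadratic in $p$ and has a sample cost of high degree in $s$. Our results are theoretical, and the constants were not tuned for practice.
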